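# The Worst-Case Rate of a Reduced-Hessian Quasi-Newton Method with Lingering and Reinitialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced-Hessian method of Gill and Leonard adds two devices to the BFGS method: the iterates may *linger* on a manifold, and the curvature off that manifold is *reinitialized*. We analyze the method in exact arithmetic, with the reinitialization value $y^Ty/y^Ts$ that performed best in their experiments, on strongly convex functions with condition number $\kappa$. With any Wolfe line search, $N$ iterations leave at most a fraction $\exp(-cN/\kappa^{3/2})$ of the initial error, whatever the dimension. The exponent $3/2$ cannot be improved. For every lingering threshold in $(\frac12,1)$, all large $\kappa$, and all $N\ge\kappa^3\log\kappa$, we construct a smooth function of at most $2N$ variables on which a fraction $\exp(-CN/\kappa^{3/2})$ remains. The steps in this example are exact and satisfy the strong Wolfe conditions. The loss relative to steepest descent comes from combining the two devices. Without lingering, and with a strong Wolfe line search, $\kappa^{3/2}$ can be replaced by $\kappa\exp(\sqrt{8\log\kappa})$.

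**Key words.** unconstrained optimization, reduced-Hessian methods, BFGS method, worst-case complexity, lower bounds

**AMS subject classifications.** 65K05, 90C30, 90C53

## 1. Introduction

A quasi-Newton method must assign some curvature to the directions that it has not yet explored, and a poor assignment can be expensive. Building on work of Siegel [11], Gill and Leonard [4] address this difficulty with Algorithm RHRL. The algorithm stays on the manifold spanned by its previous steps as long as that manifold offers more than a fraction $\tau$ of the predicted decrease. It also resets the curvature $\sigma$ off the manifold after every iteration.

Gill and Leonard obtain global and superlinear convergence for one choice of $\sigma$ and $\tau$, through an equivalence with Siegel's method. Their best numerical results come from a different choice, called R3, in which $\sigma=y^Ty/y^Ts$ as in Liu and Nocedal [8]. Their convergence result does not cover this choice.

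Explicit global rates are now known for the conventional BFGS method. Jin, Jiang, and Mokhtari [5] show that $O(\kappa\log(1/\epsilon))$ iterations with a Wolfe line search reduce the error by a factor $\epsilon$, provided that the initial curvature is the Lipschitz constant of the gradient. For other scalar initializations their bound involves the dimension. Ding et al. [3] remove the assumption of strong convexity and show by a quadratic example that their bound on the gradient is sharp. Kuruzov, Dorofeev, and Gasnikov [6] give examples on which certain exact subspace methods have the order of complexity of steepest descent. None of these results applies to RHRL, which neither takes the BFGS direction at every iteration nor minimizes exactly on its subspaces.

In this paper we determine the dimension-independent rate of RHRL with option R3 and identify its cause. The iteration bounds are as follows, with the factor $\log(1/\epsilon)$ omitted.

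| Lingering | Curvature off the manifold | Line search | Iterations |
|---|---|---|---|
| yes | fixed at the Lipschitz constant | Wolfe | $O(\kappa)$ |
| no | R3 | strong Wolfe | $O(\kappa e^{\sqrt{8\log\kappa}})$ |
| yes | R3 | Wolfe or strong Wolfe | $\Theta(\kappa^{3/2})$ |

The upper bounds hold for every dimension and accuracy. The lower bound in the last row is the main result. It requires $\log(1/\epsilon)$ to be at least a constant times $\kappa^{3/2}\log\kappa$, and it uses a dimension proportional to the number of iterations. Thus reinitialization alone recovers the bound of [5] to within a subpolynomial factor, with no knowledge of the Lipschitz constant. Adding lingering makes the worst case slower than steepest descent by a factor of order $\sqrt\kappa$.

Section 2 restates the algorithm without reference to a basis. Section 3 contains the upper bounds, and section 4 contains the example. Throughout, $\|\cdot\|$ is the two-norm, $\preceq$ is the semidefinite order, and arithmetic is exact.

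## 2. Background

Let $\mathcal F_\kappa$ be the set of twice continuously differentiable functions $f:\mathbb R^n\to\mathbb R$, with $n$ arbitrary, such that $I\preceq\nabla^2f\preceq\kappa I$. For iterates $x_{k+1}=x_k+\alpha_kp_k$, write
$$
g_k=\nabla f(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad F_k=f(x_k)-\min f,
$$
$$
q_k=-g_k^Tp_k,\quad \Delta_k=-g_k^Ts_k,\quad \hat y_k=y_k/(y_k^Ts_k)^{1/2},\quad M_k=\|\hat y_k\|^2 .
$$
On $\mathcal F_\kappa$ we have the standard inequalities $1\le M_k\le\kappa$ and $\|g_k\|^2\ge2F_k$. Given $0<\mu<\frac12$ and $\mu\le\eta<1$, the Wolfe conditions are
$$
F_k-F_{k+1}\ge\mu\Delta_k,\qquad y_k^Ts_k\ge(1-\eta)\Delta_k .
$$
The strong Wolfe conditions require in addition that $y_k^Ts_k\le(1+\eta)\Delta_k$.

Algorithm RHRL [4, Algorithm 4.1] stores an orthonormal basis $Z_k=(U_k\ \ Y_k)$ and a triangular factor with blocks $R_U$, $R_{UY}$, and $\sigma_k^{1/2}I$. Let $\mathcal U_k$ be the range of $U_k$, which is the span of the previous steps, and let $\Pi_k$ be the orthogonal projector onto $\mathcal U_k^\perp$. The approximate Hessian is
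$$
H_k=E_k+\sigma_k\Pi_k,\qquad E_k=Z_k(R_U\ \ R_{UY})^T(R_U\ \ R_{UY})Z_k^T .
$$

A *frame* is a list of $\dim\mathcal U_k$ vectors $a$ such that $E_k=\sum aa^T$. Any two frames are related by an orthogonal transformation. Since $R_U$ is nonsingular, a frame projects onto a basis of $\mathcal U_k$. Hence there is a unique representation
$$
g_k=\sum_a w_aa+\rho_k,\qquad \rho_k\perp\mathcal U_k. \tag{2.1}
$$
The quantities $\|d_U\|^2$ and $\|d_Y\|^2$ of [4] are $\|w\|^2$ and $\|\rho_k\|^2/\sigma_k$, and their sum is $g_k^TH_k^{-1}g_k$. The method may therefore be written as follows.

**Algorithm 2.1 (RHRL with option R3).** Choose $\tau\in(\frac12,1)$, $x_0$, and $\sigma_0>0$. Set $\mathcal U_0=\{0\}$ and $E_0=0$. While $g_k\ne0$:

1. If $\|w\|^2>\tau(\|w\|^2+\|\rho_k\|^2/\sigma_k)$, take a *lingering step*. Define $p_k\in\mathcal U_k$ by $a^Tp_k=-w_a$ for every $a$ in the frame. Set $\mathcal U_{k+1}=\mathcal U_k$ and $E_k'=E_k$.
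2. Otherwise take an *RH step*, $p_k=-H_k^{-1}g_k$. Equivalently, $a^Tp_k=-w_a$ and $\Pi_kp_k=-\rho_k/\sigma_k$. With $z_k=\rho_k/\|\rho_k\|$, set $\mathcal U_{k+1}=\mathcal U_k\oplus\operatorname{span}(z_k)$ and $E_k'=E_k+\sigma_kz_kz_k^T$.
3. Perform the line search. With $h_k=-E_k'p_k$, set
$$
E_{k+1}=E_k'-h_kh_k^T/q_k+\hat y_k\hat y_k^T,\qquad\sigma_{k+1}=M_k .
$$

Here $h_k=g_k$ for an RH step and $h_k=g_k-\rho_k$ for a lingering step. The variant without lingering, called RHR in [4, section 6.2], takes an RH step whenever $\rho_k\ne0$. It always has $h_k=g_k$.

The first direction is a positive multiple of $-g_0$, and $E_1=\hat y_0\hat y_0^T$. Consequently the admissible sequences of iterates do not depend on $\sigma_0$. They are also unchanged if $f$ is multiplied by a positive constant.

## 3. Upper bounds

Fix $N\ge1$. We may assume that $F_N>0$ and $\sigma_0=\kappa$. Let $\mathcal R$ be the set of RH iterations among the first $N$. Summing the updates gives
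$$
0\preceq E_N=\sum_{k\in\mathcal R}\sigma_kz_kz_k^T+\sum_{k<N}\hat y_k\hat y_k^T-\sum_{k<N}h_kh_k^T/q_k, \tag{3.1}
$$
and taking the trace gives
$$
\sum_{k<N}\|h_k\|^2/q_k\le2\kappa N. \tag{3.2}
$$

It is useful to assign in advance the curvature that each direction will eventually receive. Define the positive-definite matrices
$$
\widetilde H_k=E_k+\sum_{j\in\mathcal R,\ j\ge k}\sigma_jz_jz_j^T+\kappa\Pi_N .
$$
Since $p_k\in\mathcal U_{k+1}$, we have $\widetilde H_kp_k=-h_k$. Thus $\widetilde H_{k+1}$ is the ordinary BFGS update of $\widetilde H_k$.

The first Wolfe condition implies that
$$
\Theta:=\log\frac{F_0}{F_N}\ge\sum_{k<N}\frac{F_k-F_{k+1}}{F_k}\ge\mu\sum_{k<N}\frac{\Delta_k}{F_k}. \tag{3.3}
$$

### 3.1. The method with lingering

The first bound uses the trace and determinant, as in Powell [10]. The new point is that each $M_j$ serves both as an observed curvature and as a reinitialization value, so that it may cancel from the determinant.

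**Theorem 3.1.** *Let Algorithm 2.1 be applied to $f\in\mathcal F_\kappa$ with a Wolfe line search. Then*
$$
F_N\le F_0\exp\Big(-\frac{\mu(1-\eta)N}{12\,\kappa^{3/2}}\Big).
$$
*If option R3 is replaced by $\sigma_k\equiv\kappa$, the bound holds with $\kappa$ in place of $\kappa^{3/2}$.*

*Proof.* At a lingering step, $q_k=\|w\|^2$, and $\tau>\frac12$ gives $\|\rho_k\|^2\le\kappa q_k$. With (3.2), this yields $\sum\|g_k\|^2/q_k\le6\kappa N$.

The determinant formula for the BFGS update gives
$$
\prod_{k<N}\frac{1-\eta}{\alpha_k}\le\prod_{k<N}\frac{y_k^Ts_k}{\alpha_k^2q_k}=\frac{\det\widetilde H_N}{\det\widetilde H_0}=\frac{\det(U_N^TE_NU_N)}{\prod_{k\in\mathcal R}\sigma_k}.
$$
Omit the negative terms in (3.1), and apply the Cauchy–Binet formula and Hadamard's inequality. The last quotient is then bounded by a sum of at most $4^N$ terms of the form
$$
\prod_{j\in A}M_j\Big/\prod_{k\in B}\sigma_k,\qquad A\subseteq\{0,\dots,N-1\},\quad B\subseteq\mathcal R,\quad|A|=|B|.
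$$

In such a term, substitute $\sigma_k=M_{k-1}$ for $k\ge1$ and cancel common indices. If $\sigma_0=\kappa$ occurs, use it to absorb one more factor of the numerator. The indices that remain are distinct, so at most $N/2$ of them lie in the numerator. Each term is therefore at most $\kappa^{N/2}$, and the geometric mean of the $\alpha_k$ is at least $(1-\eta)/(4\sqrt\kappa)$.

By (3.3) and two applications of the arithmetic–geometric mean inequality,
$$
\Theta\ge2\mu\sum_{k<N}\frac{\alpha_kq_k}{\|g_k\|^2}\ge2\mu N\cdot\frac{1-\eta}{4\sqrt\kappa}\cdot\frac1{6\kappa}.
$$
If $\sigma_k\equiv\kappa$, each term of the expansion is at most one, and the factor $\sqrt\kappa$ disappears. □

### 3.2. The method without lingering

The next proof uses a log-determinant potential in the spirit of Byrd and Nocedal [1], applied separately to each level of curvature.

**Theorem 3.2.** *Let RHR with option R3 be applied to $f\in\mathcal F_\kappa$ with a strong Wolfe line search. Then*
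$$
F_N\le F_0\exp\Big(-\frac{\mu(1-\eta)N}{108\,\kappa\,e^{\sqrt{8\log\kappa}}}\Big).
$$

*Proof.* Let $a\ge1$ and $\beta>0$ be constants to be chosen. Put $\lambda_k=\beta F_k$ and $c_k=y_k^Ts_k$, and define
$$
P_k=\widetilde H_k+\frac{g_kg_k^T}{\lambda_k},\qquad
P_k'=\widetilde H_k-\frac{g_kg_k^T}{q_k}+\frac{g_kg_k^T}{\lambda_k+2c_k}.
$$
Since $q_k=g_k^T\widetilde H_k^{-1}g_k$, we have $0\prec P_k'\preceq P_k$ and
$$
\log\frac{\det P_k}{\det P_k'}=\log\Big[\Big(1+\frac{\lambda_k}{q_k}\Big)\Big(1+\frac{2c_k}{\lambda_k}\Big)\Big]\le\frac{\lambda_k}{q_k}+\frac{4\Delta_k}{\lambda_k}. \tag{3.4}
$$
Apply the Cauchy–Schwarz inequality to $g_k=g_{k+1}-y_k$ and use $\lambda_{k+1}\le\lambda_k$. Because $h_k=g_k$, the result is
$$
P_{k+1}\succeq P_k'+\tfrac12\hat y_k\hat y_k^T. \tag{3.5}
$$
Moreover, $s_k^TP_k's_k\le\Delta_k^2/\lambda_k$, so $\hat y_k^TP_k'^{-1}\hat y_k\ge c_k\lambda_k/\Delta_k^2\ge(1-\eta)\lambda_k/\Delta_k$. The inequality $\log(1/t)\ge a-e^at$ now gives
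$$
\log\frac{\det(P_k'+\frac12\hat y_k\hat y_k^T)}{\det P_k'}\ge a-\frac{2e^a\Delta_k}{(1-\eta)\lambda_k}. \tag{3.6}
$$

By (3.2), $\sum F_k/q_k\le\kappa N$. Together with (3.3), this bounds the sum over $k$ of the right-hand side of (3.4) and the subtracted term in (3.6) by
$$
\mathcal E=\beta\kappa N+\frac{6e^a\Theta}{\mu(1-\eta)\beta}.
$$
Choose $\beta$ to minimize this expression, so that $\mathcal E^2=24e^a\kappa N\Theta/(\mu(1-\eta))$.

For $0\le t\le\log\kappa$, let $S(t)=\{j<N:M_j\le e^t\}$, and put
$$
W_k=\tfrac12\sum_{j\in S(t),\ j\ge k}\hat y_j\hat y_j^T,\qquad\Phi_k=\log\det(P_k+W_k)-\log\det P_k .
$$
For $W\succeq0$, the function $\log\det(P+W)-\log\det P$ is nonincreasing in $P$. It follows from (3.5) that $\Phi_{k+1}-\Phi_k$ is at most the left-hand side of (3.4). When $k\in S(t)$, the left-hand side of (3.6) may be subtracted from this bound. As $\Phi_N=0$, summation gives $a|S(t)|\le\Phi_0+\mathcal E$.

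To bound $\Phi_0$, replace $P_0$ by the smaller matrix obtained by truncating the eigenvalues of $\widetilde H_0$ at $e^t$. Each eigenvalue of $\widetilde H_0$ is either $\kappa$ or one of the $M_j$, and no index $j$ is used twice. Therefore
$$
\Phi_0\le\log\det(I+e^{-t}W_0)+G(t)\le\tfrac12|S(t)|+G(t),\qquad G(t)=\sum_{j<N}(t-\log M_j)_+ .
$$

Let $b=a-\frac12$. We have shown that $b|S(t)|\le G(t)+\mathcal E$. Since $G(0)=0$ and $G'=|S|$ almost everywhere, $G(t)+\mathcal E\le\mathcal Ee^{t/b}$. At $t=\log\kappa$ this gives $bN\le\mathcal E\kappa^{1/b}$, or
$$
\Theta\ge\frac{\mu(1-\eta)b^2N}{24\,\kappa\,e^{a}\kappa^{2/b}} .
$$
Take $b=1+\sqrt{2\log\kappa}$ and note that $24e^{3/2}<108$. □

## 4. A matching lower bound

**Theorem 4.1.** *For every $\tau\in(\frac12,1)$ there are constants $C_\tau$ and $\kappa_\tau$ with the following property. If $\kappa\ge\kappa_\tau$ and $N\ge\kappa^3\log\kappa$, there are an infinitely differentiable $f\in\mathcal F_\kappa$ of at most $2N$ variables and a point $x_0$ such that Algorithm 2.1, with an exact line search and any $\sigma_0$, gives*
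$$
F_N\ge F_0\exp(-C_\tau N/\kappa^{3/2})>0.
$$
*Every step satisfies the strong Wolfe conditions for all admissible $\mu$ and $\eta$.*

We prescribe the gradients first and find the function afterwards, as in the examples of Dai [2] and Liu, Li, and Wen [7]. Given $g_k$ and a number $\Delta_k>0$, the algorithm determines $p_k$, and we set $s_k=(\Delta_k/q_k)p_k$. Each $g_{k+1}$ will be orthogonal to $s_k$, so that $y_k^Ts_k=\Delta_k$.

The run alternates between two kinds of phase. In a *high phase* the observed curvature is of order $\kappa$. The algorithm lingers while the gradients couple its manifold to new coordinates. In a *low phase* the observed curvature is one, and the algorithm takes the new coordinates into the manifold with this small curvature. Doing so restores the directions of small approximate curvature needed for the next high phase. In both kinds of phase the step lengths are of order $\kappa^{-1/2}$. Each phase has the bidiagonal structure that links the BFGS and conjugate-gradient methods; see Nazareth [9] and [4, section 2.3].

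The parameters are a large number $\gamma$ and
$$
K=\lfloor c_0\gamma^6\rfloor,\qquad\delta=\gamma^{-20},\qquad\text{an integer }m\ge K\log\gamma .
$$
The constant $c_0\in(0,1]$ depends only on $\tau$ and is chosen in Lemma 4.5. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. All assertions are for $\gamma$ sufficiently large in terms of $\tau$. Eventually $\kappa$ will be a constant multiple of $\gamma^4$.

### 4.1. A difference matrix

For $r\in\{\frac1{10},\,1-20/\gamma,\,1-1/K\}$, define the $m\times(m+1)$ matrix $D$ by
$$
(D\phi)_j=r\phi_{j+1}-\phi_j\quad(j<m),\qquad(D\phi)_m=\delta\phi_{m+1}-\phi_m .
$$
Let $D=\sum_{i=1}^m\omega_iu_iv_i^T$ be its singular-value decomposition, with $\omega_i$ increasing. Let $v_0$ be a unit null vector with nonnegative last entry. The $j$th entries of $u_i$ and $v_i$ are written $u_{ji}$ and $v_{ji}$.

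**Lemma 4.2.** *We have $1-r\le\omega_i\le1+r$, $u_{ji}^2\le2/m$, and $\sum_{i\ge1}v_{m+1,i}^2\le\delta^2K^2$. If $r\ne\frac1{10}$, then*
$$
i/(2m)\le\omega_i\le1-r+\pi i/m,\qquad\frac1m\sum_i\omega_i^{-2}\le4K. \tag{4.1}
$$
*For every interval $\mathcal I\subseteq\{1,\dots,m\}$ with first element $l$,*
$$
\Big(\sum_{j\in\mathcal I}r^ju_{ji}\Big)^2\le\frac8m\min\Big\{\frac{r^{2l}}{\omega_i^2},\ \frac1{\omega_i}\sum_{j\in\mathcal I}r^{2j}\Big\}. \tag{4.2}
$$

*Proof.* The matrix $DD^T$ is tridiagonal with off-diagonal entries $-r$. Its diagonal entries are $1+r^2$, except that the last is $1+\delta^2$. Thus $(\sin j\theta)_j$ is an eigenvector, with eigenvalue $|1-re^{\mathrm i\theta}|^2$, whenever $0<\theta<\pi$ and
$$
\sin(m+1)\theta-\tilde r\sin m\theta=0,\qquad\tilde r=r-\delta^2/r\in(0,1).
$$
The left-hand side has sign $(-1)^{i-1}$ at $(2i-1)\pi/(2m+1)$ and sign $(-1)^i$ at $2i\pi/(2m+1)$. There is a root $\theta_i$ between these points, and the $m$ roots account for all the eigenvalues. Since $\sin(2m+1)\theta_i<0$,
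$$
\sum_{j=1}^m\sin^2j\theta_i=\frac m2+\frac14-\frac{\sin(2m+1)\theta_i}{4\sin\theta_i}\ge\frac m2 .
$$
This proves the bound on $u_{ji}$.

The bounds on $\omega_i$ follow from $\omega_i^2=(1-r)^2+4r\sin^2(\theta_i/2)$ and $\pi i/(3m)\le\theta_i\le\pi i/m$. The mean in (4.1) is at most $\int_0^\infty\min(K^2,4/t^2)\,dt=4K$. The bound on $v_{m+1,i}$ follows from $v_{m+1,i}=\delta u_{mi}/\omega_i$.

Finally, summing a geometric series gives $|\sum_{\mathcal I}r^j\sin j\theta_i|\le2r^l/\omega_i$. The same quantity is at most $\sum_{\mathcal I}r^j\le2r^{-l}\sum_{\mathcal I}r^{2j}$. The square of the first bound and the product of the two give (4.2). □

### 4.2. Phases and links

The run begins and ends with a single step called a *link*, and consecutive phases are separated by links. The vector $\hat y$ of a link is called its *link vector*. Each link is also assigned a vector called its *anchor*.

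Once the direction of a link has been computed, let $\mathcal U$ be the updated subspace and let $E^-=E'-hh^T/q$. We maintain a list of vectors, the *stock*, with the following property.

> **(S)** The matrix $E^-$ is the sum of the outer products of the stock vectors and the earlier link vectors. The projections of the stock vectors onto $\mathcal U$, together with the anchors of the present and earlier links, form an orthogonal basis of $\mathcal U$. The stock lies in $\mathcal U$, except immediately after a high phase.

The stock is orthogonal to the link step because $E^-$ annihilates that step. After the update, the stock and the link vectors form a frame. The first link has a unit gradient, which is its own anchor, and (S) holds with an empty stock.

Within a phase we number the preceding link $0$, the steps of the phase $1,\dots,m$, and the following link $m+1$. A phase is specified by a value of $r$, a number $\Gamma$, mutually orthogonal *inputs* $a_0,\dots,a_m$, and numbers $\zeta_1,\dots,\zeta_m$. The $\zeta_i$ vanish except in a high phase, where they multiply new orthonormal coordinate vectors $e_i\perp\mathcal U$.

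Put $t_j=\delta\|g_0\|r^j$ and $\Delta_j=t_j^2$ for $1\le j\le m$, and put $t_{m+1}=\delta t_m$. For $1\le j\le m+1$, define
$$
b_j=\sum_{i=0}^mv_{ji}a_i,\qquad\xi_j=-\sum_{l=j}^mt_l\sum_{i=1}^mu_{li}\zeta_ie_i,\qquad g_j=\Gamma t_jb_j+\xi_j. \tag{4.3}
$$
Then
$$
y_j/t_j=\sum_{i=1}^mu_{ji}\bar a_i\quad(1\le j\le m),\qquad\text{where }\ \bar a_i=\Gamma\omega_ia_i+\zeta_ie_i. \tag{4.4}
$$
The mutually orthogonal vectors $\bar a_i$ are the *outputs*. Orthogonality of the singular vectors gives
$$
\sum_{j=1}^{m+1}b_jb_j^T=\sum_{i=0}^ma_ia_i^T,\qquad\sum_{j=1}^my_jy_j^T/t_j^2=\sum_{i=1}^m\bar a_i\bar a_i^T. \tag{4.5}
$$

The anchor of link $m+1$ is $a_0$. A link preceding a high phase is given $\Delta=\|y\|^2/\gamma^4$, and every other link is given $\Delta=\|y\|^2$. The gradient after the last link is zero.

Call a stock vector *standard* if its squared norm lies in $[1,2]$. The run consists of one opening phase followed by $K$ *cycles*. Each cycle is a high phase followed by a low phase with the same $r$, and it uses a permutation $\varpi$ of $\{1,\dots,m\}$. Write $\nu_i=\gamma\omega_i$.

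**Opening phase.** This phase has length $2m$ in place of $m$, with $r=\frac1{10}$ and $\Gamma=\frac{10}9$. Its inputs are new orthonormal coordinate vectors. Its $2m$ outputs are standard by Lemma 4.2.

**High phase.** Here $\Gamma=\gamma/20$. The inputs are taken from the stock, and $a_0$ is standard. For $i\ge1$, set
$$
A_i=\frac{\nu_i^2\|a_i\|^2}{400},\qquad\lambda_i=\nu_{\varpi(i)}^{-2},\qquad\chi_i=\frac{\lambda_i-1}{\lambda_i-A_i},\qquad\zeta_i^2=\frac{(\lambda_i-1)(\lambda_i-A_i)}{\lambda_i}.
$$
Section 4.3 arranges that $\lambda_i\ne A_i$ and $\chi_i\ge0$, so these definitions make sense. The reason for them is the following identity.

**Lemma 4.3.** *There are orthogonal vectors $a_i',a_i''\in\operatorname{span}(a_i,e_i)$ such that*
$$
\bar a_i\bar a_i^T+e_ie_i^T=a_i'a_i'^T+a_i''a_i''^T,\qquad\|a_i'\|^2=\lambda_i,\qquad\|a_i''\|^2=A_i/\lambda_i .
$$
*The coefficient of $a_i'$ in the expansion of $e_i$ has square $1/(1+\chi_i\lambda_i)$. Moreover,*
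$$
\psi_i:=\|\bar a_i\|^2=\lambda_i+A_i/\lambda_i-1\le\max(\lambda_i,A_i/\lambda_i).
$$

*Proof.* In the basis $a_i/\|a_i\|,\ e_i$, and with subscripts omitted, the matrix on the left is
$$
\begin{pmatrix}A&\sqrt A\,\zeta\\ \sqrt A\,\zeta&1+\zeta^2\end{pmatrix}.
$$
Its determinant is $A$ and its trace is $\lambda+A/\lambda$. Take $a'$ and $a''$ to be suitably scaled eigenvectors. The first is parallel to $(\sqrt A\,\zeta/(\lambda-A),\,1)$, so the squared coefficient is $1/(\lambda+A\chi)=1/(1+\chi\lambda)$. The last inequality holds because $(\lambda-1)(1-A/\lambda)=\zeta^2\ge0$. □

**Low phase.** Here $\Gamma=\gamma$, and $a_0$ is another standard vector from the stock. Input number $\varpi(i)$ is the vector $a_i'$ of Lemma 4.3. The outputs are therefore orthonormal. The vector $a_i''$, called the *residue* of index $i$, joins the stock along with the outputs.

### 4.3. The choice of inputs

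If all inputs of a high phase were standard, then $A_i$ would be small whenever $\nu_i$ is small, and the steps would be too long for strong convexity. We supply these indices with long residues from earlier cycles. The permutation keeps $\chi_i$ in a bounded nonnegative range and moves the largest $\psi_i$ to indices at which $\omega_i$ is large.

The first three cycles are *preliminary*. They have $r=1-20/\gamma$, so that every $\nu_i\ge20$, and $\varpi$ is the identity. The remaining *main* cycles have $r=1-1/K$. The following definitions use the values $\nu_i$ of the main cycles. Let
$$
P=\{i:\nu_i<1\}=\{1,\dots,\bar m\},\qquad P_0=\{i:\nu_i<\gamma^{-3/2}\},
$$
$$
Q=\{\bar m+1,\dots,2\bar m\},\qquad J=\{i:\nu_i<20\}\setminus Q .
$$
By (4.1), $\bar m\le2m/\gamma$, $|J|\le40m/\gamma$, and $1\le\nu_i\le13$ on $Q$. In a main cycle, $\varpi$ exchanges $i$ and $i+\bar m$ for $i\in P\setminus P_0$. For $i\in P_0$ it acts as
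$$
i\mapsto i+\bar m\mapsto m+1-i\mapsto i .
$$
It fixes all other indices.

For $i\in J$, put $\Lambda_i=\max(\gamma^4,\nu_i^{-2})\le\gamma^{10}$ and $T_i=(\Lambda_i/\gamma^4)^{1/8}\in[1,\gamma^{3/4}]$. By (4.1),
$$
B:=\frac1m\sum_{i\in J}\Lambda_i\le40\gamma^3+4K/\gamma^2\le C\gamma^4. \tag{4.6}
$$
For each $i\in J$, choose indices
$$
i',i''\in[200T_im/\gamma,\ 300T_im/\gamma],\qquad i'''\in(m/2,\,3m/4],
$$
with all $3|J|$ indices distinct. They can be chosen one at a time, because each interval of the first kind lies below $m/2$ and contains at least $2|J|$ integers. All these indices lie outside $J\cup Q$ and are fixed by $\varpi$.

In every cycle after the first, the high-phase inputs numbered $i''$ and $i'''$ are the residues of $i'$ and $i''$, respectively, from the preceding cycle. In a main cycle, input $i\in J$ is the residue of $i'''$ from the preceding cycle. All other high-phase inputs, and the anchors of the cycles, are standard outputs of the opening phase or of earlier low phases. A cycle uses at most $m+2$ such vectors and returns $m$, so the initial supply of $2m$ is sufficient.

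**Lemma 4.4.** *In every high phase, $A_i\ge1/400$, $\lambda_i\ne A_i$, and $0\le\chi_i\le800$. The numbers $\|a_i\|^2$, $\lambda_i$, and $\psi_i$ are at most $C\gamma^{10}$. At least $3m/4$ indices satisfy $\psi_i\ge c\gamma^4$, and*
$$
\frac1m\sum_i\frac{\psi_i}{\omega_i}\le C\gamma^4,\qquad\frac1m\sum_i\frac{\psi_i}{\omega_i^2}\le C(\gamma^5+K). \tag{4.7}
$$

*Proof.* At an index $j$ fixed by $\varpi$, the squared norm of the residue is $\nu_j^4/400$ times that of the input. In every cycle, (4.1) gives
$$
100T_i\le\nu_{i'},\nu_{i''}\le1000T_i,\qquad\gamma/4\le\nu_{i'''}\le2\gamma .
$$
Hence all high-phase inputs have norm at least one. The residues of $i''$ and $i'''$ have squared norms at most $C\Lambda_i/\gamma^4$ and $C\Lambda_i$. From the third cycle on, the latter is at least $800\Lambda_i$. There are five cases, of which only the first occurs in a preliminary cycle.

(a) *$\varpi(j)=j$ and $\nu_j\ge20$.* Here $A_j\ge1>\lambda_j$, so $0<\chi_j\le1$, and $\psi_j$ is at most the squared norm of the residue. For a standard input, $\psi_j\le C\gamma^4\omega_j^4$. For $j=i''$ or $j=i'''$, the preceding estimates give $\psi_j/\omega_j^2\le C\Lambda_i$. As $\omega_j\le2$, these indices contribute at most $C(\gamma^4+B)$ to either mean in (4.7).

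(b) *$j\in Q$ and $\varpi(j)\in P\setminus P_0$.* Here $1/400\le A_j<1<\lambda_j\le\gamma^3$. Thus $0<\chi_j<1$ and $\psi_j\le\gamma^3$.

(c) *$j\in Q$ and $\varpi(j)>3m/4$.* Here $1/400\le A_j<1$ and $1/(4\gamma^2)\le\lambda_j\le16/\gamma^2$. Thus $0<\chi_j\le800$ and $\psi_j\le4\gamma^2$. Since $|Q|\le2m/\gamma$ and $\omega_j\ge1/\gamma$, cases (b) and (c) contribute at most $C\gamma^4$ to either mean.

(d) *$\varpi(j)\in P_0$.* Here $\omega_j\ge\frac14$, $1\le A_j\le\gamma^2$, and $\lambda_j>\gamma^3$. Thus $0<\chi_j\le2$ and $\psi_j\le\Lambda_{\varpi(j)}$. The contribution to either mean is at most $CB$.

(e) *$j\in J$.* Here $2\le A_j\le C\Lambda_j\nu_j^2$ and $1/400\le\lambda_j\le1$. Thus $0\le\chi_j\le1$ and $\psi_j\le C\Lambda_j\nu_j^2$. The contribution to the second mean is at most $C\gamma^2B\le C(\gamma^5+K)$. Also $\psi_j/\omega_j\le C(\gamma^5+1/\omega_j)$. By (4.1) and the Cauchy–Schwarz inequality, the contribution to the first mean is at most $C(\gamma^4+\sqrt K)$.

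Together with (4.6), the five cases prove all assertions except the lower bound on $\psi_j$. If $j\ge m/8$ and $\varpi(j)=j$, then $\psi_j\ge\nu_j^4/400-1\ge c\gamma^4$. At most $m/8+3\bar m\le m/4$ indices are excluded. □

### 4.4. The steps taken by the algorithm

**Lemma 4.5.** *If $c_0$ is sufficiently small in terms of $\tau$, then every phase has $g_1^Ts_0=0$ and preserves (S), with its outputs in the new stock. For $1\le j\le m+1$, the step $s_j$ is orthogonal to*

- *$g_{j+1},\dots,g_{m+1}$ and $y_1,\dots,y_{j-1}$;*
- *all link vectors preceding the phase;*
- *all members of the new stock other than the outputs.*

*Proof.* The vector $g_1$ is a combination of stock vectors and vectors orthogonal to $\mathcal U$, so $g_1^Ts_0=0$. For each kind of phase we proceed by induction on $j$. At each step the orthogonality $g_{j+1}^Ts_j=0$ shows that $\hat y_j=y_j/t_j$ for $j\le m$.

*Opening phase.* Each $g_j$ is orthogonal to the span of the earlier gradients, which is the current subspace. Thus $w=0$ and $\rho_j=g_j$ in (2.1). The algorithm takes an RH step that is orthogonal to the frame and to the later gradients. The term $\sigma_jz_jz_j^T$ cancels with $h_jh_j^T/q_j$, and the assertions follow from (4.5).

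*High phase.* By (4.5), the inputs may be replaced in the frame by $b_1,\dots,b_{m+1}$. Suppose that the first $j-1$ steps have lingered and have replaced $b_1,\dots,b_{j-1}$ by $\hat y_1,\dots,\hat y_{j-1}$. Then (4.3) is the representation (2.1), with $\|w\|=\gamma t_j/20$ and $\rho_j=\xi_j$.

We have $\sigma_1=\gamma^4$. For $j\ge2$, Lemmas 4.2 and 4.4 give
$$
\sigma_j=\sum_iu_{j-1,i}^2\psi_i\ge c\gamma^4\Big(1-\frac2m\cdot\frac m4\Big).
$$
Since $\zeta_i^2\le\psi_i$, (4.2) and (4.7) give $\|\xi_j\|^2\le C(\gamma^5+K)t_j^2$. Consequently
$$
\frac{\|\rho_j\|^2/\sigma_j}{\|w\|^2}\le C(\gamma^{-1}+c_0).
$$
Choose $c_0$ so that the right-hand side is less than $1/\tau-1$ for large $\gamma$. Then step $j$ lingers. It lies in $\mathcal U$, and so is orthogonal to every $\xi_l$. It is also orthogonal to every frame vector except $b_j$. Finally, $h_jh_j^T/q_j=b_jb_j^T$, which completes the induction. Property (S) follows from (4.5).

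*Low phase.* Let $e_1,\dots,e_m$ be the coordinates introduced in the preceding high phase, and let $\mathcal U^+=\mathcal U\oplus\operatorname{span}(e_i)$. Since $\sigma_1=1$, Lemma 4.3 and (4.5) express $H_1$ on $\mathcal U^+$ as the sum of the outer products of a basis $\mathcal B$. This basis consists of the $b_j$, the new residues, the unused stock, and the link vectors.

The outputs are orthonormal, so (4.4) gives $\|y_j/t_j\|=1$. Hence $\sigma$ remains equal to one, and $H$ changes only by the BFGS update.

Suppose that the first $j-1$ steps were RH steps and replaced $b_1,\dots,b_{j-1}$ by $\hat y_1,\dots,\hat y_{j-1}$, where $j\le m$. The RH direction $p=-H_j^{-1}g_j$ has $b_j^Tp=-\gamma t_j$ and is orthogonal to the rest of the current basis. Also,
$$
g_j^TH_j^{-1}g_j=\gamma^2t_j^2,\qquad\|\rho_j\|=\operatorname{dist}\big(p,\ \mathcal U+\operatorname{span}(p_1,\dots,p_{j-1})\big).
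$$
Because $\tau>\frac12$, the RH direction is selected if $\|\rho_j\|^2\ge\frac12\gamma^2t_j^2$.

To verify this inequality, let $\tilde p$ be $-p/(\gamma t_j)$ plus any combination of $p_1,\dots,p_{j-1}$. Put $\phi_l=b_l^T\tilde p$. Then $\phi_j=1$ and $\phi_l=0$ for $l>j$, and $\tilde p$ is orthogonal to all members of $\mathcal B$ other than the $b_l$. In particular, $a_i''^T\tilde p=0$ and $a_i'^T\tilde p=v_{\varpi(i)}^T\phi$. With $G=\gamma^2/800$, Lemmas 4.3 and 4.4 give
$$
\operatorname{dist}(\tilde p,\mathcal U)^2=\sum_i(e_i^T\tilde p)^2\ge\sum_{i=1}^m\frac{G\omega_i^2}{1+G\omega_i^2}(v_i^T\phi)^2=\min_{\bar\phi}\big(\|\phi-\bar\phi\|^2+G\|D\bar\phi\|^2\big).
$$

Suppose that some $\bar\phi$ gives a value below $\frac12$. Then its entries numbered $j$ and higher are bounded by two, and every entry of $D\bar\phi$ is $O(1/\gamma)$. Recall also that $r=1-O(1/\gamma)$.

If $j\le m-2$, the entries $\bar\phi_{j+1}$ and $\bar\phi_{j+2}$ equal $\bar\phi_j+O(1/\gamma)$. The value is then at least
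$$
(1-\bar\phi_j)^2+2\bar\phi_j^2-O(1/\gamma)\ge\tfrac23-O(1/\gamma).
$$
If $j\ge m-1$, the last two rows of $D$ give $\bar\phi_j=O(1/\gamma)$, and the value is at least $1-O(1/\gamma)$. Both cases are contradictions.

Thus step $j$ is an RH step, and the update replaces $b_j$ by $\hat y_j$. After $m$ such steps the subspace is all of $\mathcal U^+$. The gradient $g_{m+1}$ is then a multiple of the frame vector $b_{m+1}$, so the link lingers and removes that vector. Property (S) again follows from (4.5). □

Call the steps of one phase, or a single link, a *block*. Let $x_{k+1}=x_k+s_k$, and write $\Delta_{ik}=\sum_{j=i}^{k-1}\Delta_j$.

**Lemma 4.6.** *If steps $i,\dots,k-1$ belong to one block, then*
$$
g_i^T(x_k-x_i)=-\Delta_{ik},\qquad g_k^T(x_k-x_i)=0, \tag{4.8}
$$
$$
\|x_k-x_i\|^2\le C\Delta_{ik},\qquad\|g_k-g_i\|^2\le C\gamma^4\Delta_{ik}. \tag{4.9}
$$
*If $\Delta$ is the last value in a block, then the values in the next block sum to at most $C\gamma^{-30}\Delta$, and the first of them is at least $\gamma^{-50}\Delta$.*

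*Proof.* We use the local numbering of a phase. Lemma 4.5 shows that $g_l^Ts_j$ equals $-\Delta_j$ for $l\le j$ and zero for $l>j$. This gives (4.8).

By Lemma 4.4, all inputs and all $\zeta_i$ have magnitude at most $C\gamma^5$. Hence (4.3) and Lemma 4.2 give
$$
\|g_1\|\le C\gamma^8\delta\|g_0\|,\qquad\|b_{m+1}-a_0\|\le C\gamma^{11}\delta. \tag{4.10}
$$
At every link, therefore, $\|y\|$ is within a factor of two of $\|g\|$. Also $c\delta t_m\le\|g_{m+1}\|\le C\gamma\delta t_m$. The assertions about consecutive blocks follow from these estimates, the definition of $\Delta$ at a link, and $\sum_{j\le m}t_j^2\le K\delta^2\|g_0\|^2$.

For the first bound in (4.9), let $s$ lie in the subspace reached after link $m+1$, and suppose that $s$ is orthogonal to all preceding link vectors. Using (S), write $s=s'+s''$, where $s'$ is in the span of the projected stock and $s''$ is in the span of the anchors.

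By (4.10), each normalized link vector is, up to sign, within $C\gamma^{-9}$ of its normalized anchor. The same is true of the normalized gradient $g_{m+1}$. There are at most $2K+2$ anchors, so $\|s''\|\le|g_{m+1}^Ts|/\|g_{m+1}\|+C\gamma^{-6}\|s\|$. It follows that
$$
\|s\|\le2\|s'\|+2|g_{m+1}^Ts|/\|g_{m+1}\|. \tag{4.11}
$$

For the link step $s_{m+1}$ we have $s'=0$, and (4.11) gives $\|s_{m+1}\|^2\le C\Delta_{m+1}$. The same bound is immediate for the first link, whose step is parallel to its gradient. At every link, $\|y\|^2\le\gamma^4\Delta$ by definition.

Now let $s=x_k-x_i$ within a phase, and put $X_l=\sum_{j=i}^{k-1}t_ju_{jl}$. Then $\sum_lX_l^2=\Delta_{ik}$. The inner products $g_l^Ts_j$ and (4.4) give $\bar a_l^Ts=X_l$. The vector $s$ is orthogonal to $g_{m+1}$ and to the rest of the stock. Every projected output has squared norm at least $1/400$, so $\|s'\|^2\le400\Delta_{ik}$. The bound on $\|s\|$ follows from (4.11).

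Finally, $\|g_k-g_i\|^2=\sum_lX_l^2\|\bar a_l\|^2$. This is at most $2\Delta_{ik}$ in the opening and low phases. In a high phase it is at most $C\gamma^4\Delta_{ik}$ by (4.2) and (4.7). □

### 4.5. The objective function

We use the interpolation theorem of Taylor, Hendrickx, and Glineur [12, Corollary 1]. A finite set of triples $(x_i,g_i,f_i)$ consists of points, gradients, and values of a convex function with $L$-Lipschitz gradient if and only if
$$
f_i-f_k-g_k^T(x_i-x_k)\ge\frac1{2L}\|g_i-g_k\|^2\quad\text{for all }i,k. \tag{4.12}
$$

*Proof of Theorem 4.1.* Number all the steps consecutively from $0$ to $N'-1$. Translate the points so that $x_{N'}=0$, recall that $g_{N'}=0$, and put $f_k=\frac12\Delta_{kN'}$.

By Lemma 4.6 and the triangle inequality, (4.9) holds for all $i<k$, because the contributions of successive blocks decrease geometrically. In particular, $\|g_k\|^2\le C\gamma^4\Delta_{kN'}$.

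Let $x_b$ be the final point of the block containing step $i$. If $i<k\le b$, then (4.8) holds. If $k>b$, then $\Delta_{bN'}\le C\gamma^{-30}\Delta_{ib}$, and
$$
|g_i^T(x_k-x_b)|+|g_k^T(x_k-x_i)|\le C\gamma^2(\Delta_{iN'}\Delta_{bN'})^{1/2}\le C\gamma^{-13}\Delta_{ik}.
$$
In either case, both $f_i-f_k-g_k^T(x_i-x_k)$ and $f_k-f_i-g_i^T(x_k-x_i)$ are at least $\Delta_{ik}/4$. The points are therefore distinct. By (4.9) there are $\ell=c$ and $L=C\gamma^4\ge2\ell$ such that
$$
f_i-f_k-g_k^T(x_i-x_k)\ge\ell\|x_i-x_k\|^2+\|g_i-g_k\|^2/L\quad\text{for all }i,k .
$$

The triples $(x_i,\ g_i-\ell x_i,\ f_i-\frac\ell2\|x_i\|^2)$ now satisfy (4.12). Hence the original data are interpolated by an $\ell$-strongly convex function with $(L+\ell)$-Lipschitz gradient.

Convolve this function with a smooth probability density of small support. This preserves both constants and changes the finitely many prescribed values and gradients by arbitrarily small amounts. Correct those errors by adding affine functions multiplied by fixed smooth cutoffs. The cutoffs are chosen to have disjoint supports and to equal one near the respective $x_i$. The Hessian of the correction tends uniformly to zero with the errors. We obtain an infinitely differentiable interpolant $f$ with $\frac\ell2I\preceq\nabla^2f\preceq2LI$.

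Write $4L/\ell=C_1\gamma^4$, where $C_1\ge1$ is absolute. Given $\kappa$, take $\gamma=(\kappa/C_1)^{1/4}$. Then $2f/\ell\in\mathcal F_\kappa$, and this scaling does not affect the iterates.

Since $g_{k+1}^Ts_k=0$, each $x_{k+1}$ is the unique minimizer along the search direction. By induction, Algorithm 2.1 with an exact line search generates the prescribed points. Since $f_k-f_{k+1}=\Delta_k/2$, every step satisfies the strong Wolfe conditions. The minimum value of $f$ is $f_{N'}=0$.

Given $N\ge\kappa^3\log\kappa$, take $m=\lceil N/K\rceil$. As $K\le\kappa^{3/2}$, the requirement $m\ge K\log\gamma$ is met. The run has $N'>2Km>N$ steps and uses $(K+2)m+2\le2N$ coordinates.

It remains to bound the total decrease of $\log\Delta_k$. It is at most $Cm$ over the opening phase and the preliminary cycles, and at most $4m/K$ in each phase of a main cycle. By Lemma 4.6, it is at most $50\log\gamma$ at each of the $4K+2$ changes of block. Since $f_0\le\Delta_0$ and $f_N\ge\frac12\Delta_{N'-1}$,
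$$
\log\frac{F_0}{F_N}\le C(m+K\log\gamma)\le\frac{CN}K\le\frac{C_\tau N}{\kappa^{3/2}} .\qquad\square
$$

**Corollary 4.7.** *Fix $\tau$, $\mu$, and $\eta$. Let $\kappa\ge\kappa_\tau$ and $\log(1/\epsilon)\ge4C_\tau\kappa^{3/2}\log\kappa$. The worst-case number of iterations that Algorithm 2.1 needs to reach $F_N\le\epsilon F_0$, taken over $\mathcal F_\kappa$, all starting points, and all Wolfe steps, is $\Theta(\kappa^{3/2}\log(1/\epsilon))$. The same is true for strong Wolfe steps.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, apply Theorem 4.1 with $N=\lfloor\kappa^{3/2}\log(1/\epsilon)/(2C_\tau)\rfloor$. □

## 5. Conclusions

For every fixed lingering threshold in $(\frac12,1)$, the dimension-independent rate of RHRL with option R3 is governed by $\kappa^{3/2}$. No estimate of the form $F_N\le C(\kappa)\exp(-cN/\kappa^p)F_0$ with $p<\frac32$ can hold on $\mathcal F_\kappa$, however large the factor $C(\kappa)$. Without lingering, the same reinitialization and a strong Wolfe line search achieve every $p>1$.

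The difference lies in the moment at which a new direction receives its curvature. Without lingering, the curvature is taken from the step that revealed the direction. With lingering, a direction revealed by steps of large curvature can wait off the manifold and enter it after a step of small curvature.

The example concerns long runs in high dimension, and it does not conflict with the favorable experiments in [4]. We have not shown that order $\kappa^{3/2}$ iterations are needed for a fixed moderate reduction of the error, nor that the subpolynomial factor in Theorem 3.2 is necessary.
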